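# Rounded weights defeat the curse of dimensionality without locality

Claude

*Autonomous unpublished manuscript*

## Abstract

When a lazy ReLU network with filter size $s$ learns a sum of Gaussian fields of $t\le s$ variables and smoothness $\alpha$, its error is predicted to decay as $P^{-\alpha/s}$ with the number $P$ of examples. Fully-connected networks are then cursed by the input dimension $d$. We show that this dependence on $s$ is due to the Gaussian initialisation. If each initial weight is independently rounded to a random number of binary digits, ridgeless regression with the tangent kernel attains the Bayes-optimal exponent $\alpha/t$, simultaneously for all $\alpha\le t\le s$, even without any locality. A diluted version has error $(P/(ds^{t-1}))^{-\alpha/t}$ up to logarithms, uniformly in $d$, and no kernel with the same symmetries does better. Finally, a weight law with any absolutely continuous component cannot exceed the exponent $\alpha(s+1)/(s(t+1))$, and this bound is attained. The proofs use neither replicas nor a universality assumption.

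## 1 Introduction

A standard explanation for the sample efficiency of convolutional networks is that each neuron reads only a few input coordinates. Favero, Cagnetta and Wyart [1] made this quantitative for targets of the form
$$f^*(x)=\sum_{T} g_T(x_T),\qquad x\in[0,1]^d,$$
where each $g_T$ is a Gaussian field of $t$ variables with smoothness exponent $\alpha$. For ridgeless regression with kernels modelled on lazy networks of filter size $s\ge t$, they predicted and observed
$$\epsilon(P)\sim P^{-\beta},\qquad \beta=\alpha/s .$$
In this picture, weight sharing changes a prefactor and locality changes the exponent. An oversized filter is costly, and a fully-connected network ($s=d$) is cursed.

We ask how far this exponent can be improved without changing the architecture, the activation or the lazy regime, and while keeping the initial weights i.i.d. The remaining freedom is the law of a single weight. For a fully-connected network with $d\ge3$ and $\alpha\le t<d$, the answer is as follows.

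| Law of one weight | Exponent $\beta$ | $\alpha=t=1,\ d=9$ |
|---|---|---|
| Gaussian | at most $\alpha/d$ | $1/9$ |
| Best law with an absolutely continuous part | $\dfrac{\alpha}{t+1}\cdot\dfrac{d+1}{d}$ | $5/9$ |
| Randomly rounded Gaussian | $\alpha/t$, optimal among all estimators | $1$ |

### 1.1 Our contributions

- We construct one weight law, independent of $d,s,t,\alpha$, for which fully-connected, locally-connected and convolutional students attain $\beta=\alpha/t$ whenever $\alpha\le t\le s$ and $s\geq2$ (Theorem 4.1). Its weights can be made uniformly as close to Gaussian ones as desired.
- We determine the value of locality. Up to logarithms, the best kernel with the symmetries of filter size $s$ needs $ds^{t-1}\epsilon^{-t/\alpha}$ examples (Theorems 4.1 and 4.2). Locality thus saves a factor $(d/s)^{t-1}$ and leaves the exponent unchanged.
- We prove that, for $t<s$ and $s\geq3$, only singular weight laws can be optimal, and we find the best exponent among the others (Theorem 5.1).

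The range $\alpha\le t$ includes the Laplacian smoothness $\alpha=1$ used in the experiments of [1], for every $t$. For $\alpha>t$ we obtain the exponent $1$, which we do not claim is optimal.

### 1.2 Related work

The teacher-student framework comes from [2], and the inability of isotropic kernels to exploit irrelevant coordinates is studied in [3]. The analysis of [1] concerns isotropic constituent kernels, and our results do not contradict it. Rotation invariance is a known source of lower bounds for fully-connected networks [4, 5].

The closest improvement on [1] is [6], which shows that deep convolutional kernels partly adapt to targets depending on few adjacent variables. Its ridgeless analysis is heuristic. The spectrum found there leads to an exponent of the form in our middle row, below the Bayes exponent. On the Boolean cube, [7] finds the sample size $ds^{\ell-1}$ for local polynomials of degree $\ell$. Our prefactor is a nonparametric counterpart of that count.

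Kernels designed for low-order interactions are classical [8]. Sparse weights are known to produce additive kernels [9] and to help with low-order targets [10]. Theorem 5.1 shows that sparsifying continuous weights is not enough for optimality. The additional ingredient comes from ridge approximation and ridgelets [11, 12]: about $k^{t-1}$ directions resolve all frequencies up to $k$ in $t$ variables. We build this economy into a single i.i.d. law.

General rates for noiseless regression, such as [13], use a tuned ridge together with pointwise control of eigenfunctions or weighted sampling. We instead compare Gram matrices, in the spirit of misspecified kriging [14]. We also borrow the dimension argument of [15, 16], the oscillation method for irregular sampling [17], and the nearest-neighbour bumps of [18].

## 2 Setup

**Notation.** Inputs are i.i.d. uniform on $[0,1]^d$. We write $|\cdot|$ for the sup norm, $\langle\xi\rangle=1+|\xi|$, $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $E_n(x,y)=e_n(x-y)$. For a complex measure $\nu=\sum_\mu v_\mu\delta_{x^\mu}$, put
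$$\hat\nu(\xi)=\int e_\xi\,d\nu,\qquad K[\nu]=\sum_{\mu,\mu'}v_\mu\bar v_{\mu'}K(x^\mu,x^{\mu'}).$$
Thus $E_n[\nu]=|\hat\nu(n)|^2$. We write $K\preceq K'$ if $K[\nu]\le K'[\nu]$ for all $\nu$. The Gram matrix of $K$ is $\mathbb K$.

**Teachers.** Let $d=ms$, and split $x$ into $m$ nonoverlapping student patches $x_{(1)},\dots,x_{(m)}$ of size $s$. Fix a nonempty family of $t$-element subsets of one patch, and let $\mathcal T$ consist of its copies in all patches. For $s=d$, any family is allowed, including overlapping or scattered sets. Let
$$\mathcal C=\sum_{n\in\mathbb Z^t}\tau_nE_n,\qquad \tau_n=\tau_{-n}\asymp\langle n\rangle^{-t-\alpha},\quad\alpha>0. \tag{1}$$
As in [1], the target is a centred Gaussian field whose covariance $K_T$ is one of
$$K_T^{LC}=|\mathcal T|^{-1}\sum_{T}\mathcal C(x_T,y_T),\qquad K_T^{CN}=|\mathcal T|^{-2}\sum_{T,T'}\mathcal C(x_T,y_{T'}).$$
By Cauchy–Schwarz, $K_T^{CN}\preceq K_T^{LC}$.

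**Ridgeless regression.** The predictor is $f=\sum_\mu a_\mu K(x^\mu,\cdot)$, with $a=\mathbb K^{-1}y$ and $y_\mu=f^*(x^\mu)$. Its error $\epsilon(P)=\mathbb E\|f-f^*\|_{L^2}^2$ is averaged over the target and the training inputs.

For a set of points, define the leave-one-out variances
$$V_\mu=\min\{K[\nu]:v_\mu=1\}=1/(\mathbb K^{-1})_{\mu\mu},$$
and let $\nu_\mu$ be the minimiser. By block inversion, the residual at $x^\mu$ of the predictor trained on the other points is
$$D_\mu=\int f^*d\nu_\mu=V_\mu a_\mu. \tag{2}$$
Take $N=P+1$ points, and let $\Gamma$ be the least number such that $\mathbb K_T\preceq\Gamma\,\mathbb K$. Since $\mathbb E_{f^*}D_\mu^2=K_T[\nu_\mu]\le\Gamma V_\mu$, exchangeability gives
$$\epsilon(P)\le\frac1N\,\mathbb E\Big[\Gamma\sum_{\mu=1}^N V_\mu\Big]. \tag{3}$$

## 3 Tangent kernels with rounded weights

**Definition 3.1 (students).** Let $q$ be a law on $\mathbb R$ with finite variance, let $w\sim q^{\otimes s}$ and $b\sim\mathcal N(0,1)$ be independent, and let $\sigma$ be the ReLU. Define
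$$\Theta(x,y)=\mathbb E\big[\sigma(w\cdot x+b)\sigma(w\cdot y+b)+(1+\eta\,x\cdot y)\,\sigma'(w\cdot x+b)\sigma'(w\cdot y+b)\big].$$
The local and convolutional students are
$$K^{LC}=m^{-2}\sum_i\Theta(x_{(i)},y_{(i)}),\qquad K^{CN}=m^{-2}\sum_{i,i'}\Theta(x_{(i)},y_{(i')}).$$

Up to an irrelevant scale, these are the infinite-width tangent kernels of one-hidden-layer networks, with $\eta$ the relative learning rate of the filters. The ReLU kernels of [1] have $q=\mathcal N(0,1)$ and $\eta=1$. For $s=d$, both students are the fully-connected kernel.

**Definition 3.2 (rounded Gaussian).** Fix an integer $\ell_0\ge0$. Draw an integer $\ell\ge\ell_0$ with probability proportional to $2^{-\ell}(1+\ell)^{-3}$, and round an independent standard Gaussian to the nearest multiple of $2^{-\ell}$. Call the resulting law $q^\star$.

- The *rounded* student has $q=q^\star$ and $\eta=1$.
- The *diluted* student has $q=(1-s^{-2})\delta_0+s^{-2}q^\star$ and $\eta=s^{-2}$.

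Rounding moves each weight by at most $2^{-\ell_0-1}$. In the diluted student, the learning rate scales with the weight variance, as is usual in the tangent kernel parametrisation. We use only two properties of $q^\star$:
$$q^\star(a)\ge c\,4^{-\ell}(1+\ell)^{-3}\quad\text{for all }\ell\ge0,\ a\in2^{-\ell}\mathbb Z\cap[-1,1], \tag{4}$$
$$Z:=\sum_a(1+|a|)\sqrt{q^\star(a)}<\infty. \tag{5}$$
For (4), consider the level $\max(\ell,\ell_0)$. For (5), the square root is subadditive and level $\ell$ contributes $O((1+\ell)^{-3/2})$.

### 3.1 Spectral estimates

Constants $c,C$ may depend on $t,\alpha,\ell_0$ and the constants in (1). They depend on $d$ or $s$ only where indicated. The next three lemmas, proved in Appendix B, concern the diluted local student $K$ with $s\ge2$, and $N\geq3$ points.

Let $\mathcal F$ be the set of nonzero $n\in\mathbb Z^d$ whose support lies in one patch and has size $j(n)\le t$. Put
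$$R(n)=m\,(s\langle n\rangle)^{j(n)}.$$
There are at most $ms^j$ supports of size $j$. Hence
$$\#\{n\in\mathcal F:R(n)\le u\}\le 2^{t+1}u. \tag{6}$$

**Lemma 3.1 (all low-order frequencies are present).**
$$C\,K\succeq m^{-1}E_0+\sum_{n\in\mathcal F}R(n)^{-2}(\log R(n))^{-3t}E_n .$$

**Lemma 3.2 (the kernel is effectively one-dimensional).** For any $N$ points with invertible Gram matrix, $\sum_\mu V_\mu\le C\log^3N$. The same holds for the diluted convolutional student.

**Lemma 3.3 (interpolation is stable).** For $N\ge d$ random inputs, $\|1/\lambda_{\min}(\mathbb K)\|_{L^{3/2}}\le CN(\log N)^{3t+9}$.

Up to logarithms, these are the estimates one expects for a Laplacian kernel in one variable, with $R(n)$ in the role of the frequency.

## 4 Asymptotic learning curves with rounded weights

Our main result is the following. Put $G=ds^{t-1}=ms^t$.

**Theorem 4.1.** *Let $s\ge\max(t,2)$, $\beta=\min(\alpha/t,1)$ and $P\ge G$.*

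*(a) For either teacher, the diluted local student satisfies*
$$\epsilon(P)\le C\,(P/G)^{-\beta}(\log P)^{3t+13}.$$

*(b) For either teacher, the rounded local student satisfies $\epsilon(P)\le C_d\,P^{-\beta}(\log P)^{3t+13}$. So does the rounded convolutional student with the convolutional teacher.*

For $\alpha\le t$, neither the exponent nor the factor $G$ can be improved.

**Theorem 4.2.** *Let $P\ge G$.*

*(a) For either teacher, every estimator has $\epsilon(P)\ge c_dP^{-\alpha/t}$.*

*(b) Suppose that $K(gx,gy)=K(x,y)$ for all permutations $g$ of the coordinates within each patch. For the local teacher, regression with $K$ and any ridge has $\epsilon(P)\ge c\,(P/G)^{-\alpha/t}$.*

Part (b) covers every lazy locally-connected network with i.i.d. weights, whatever its activation.

The proofs are in Appendices C and D. The mechanism is as follows. A ReLU tangent feature has a jump, so it gives weight $k^{-2}$ to frequencies of size $k$ along its filter. To reach a given frequency in $t$ variables, $t-1$ weights must be specified to precision $1/k$. By (4), this has probability about $k^{-2(t-1)}$. The resulting weight $k^{-2t}$ is the inverse square of the number of such frequencies, for every $t$ at once. By (5), there are too few other filters to compete with them. Hence $P$ examples resolve frequencies up to $k\approx P^{1/t}$, leaving an error $k^{-\alpha}$.

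## 5 Asymptotic learning curves with continuous weights

One might hope that setting some Gaussian weights to zero would suffice. The next theorem, proved in Appendix E, shows exactly how far this goes. Its constants may depend on everything except $P$. Put
$$\Lambda=P^{-1-1/s}(\log P)^{-s-2}.$$

**Theorem 5.1.** *Consider a local student with $s\ge\max(t,3)$ and $\eta=1$, either teacher, and large $P$.*

*(a) If $q$ has a nonzero absolutely continuous part, then $\epsilon(P-1)+\epsilon(P)\ge c\,\Lambda^{\alpha/(t+1)}$.*

*(b) If $q=\mathcal N(0,1)$, then $\epsilon(P-1)+\epsilon(P)\ge c\,\Lambda^{\alpha/(s+1)}$.*

*(c) Let $s=d$ and $\alpha<t+1$. If $q$ has an atom at $0$ and dominates a positive multiple of Lebesgue measure on $[-1,1]$, then*
$$\epsilon(P)\le C\,P^{-\frac{\alpha(s+1)}{s(t+1)}}\log P .$$

Part (b) is the lower-bound half of the prediction of [1], included to make the separation unconditional. Parts (a) and (c) have the same exponent, which lies strictly between $\alpha/s$ and $\alpha/t$ when $t<s$. They apply to sparse Gaussian weights. They also apply to $(1-\delta)q^\star+\delta\,\mathcal N(0,1)$ for every $0<\delta<1$, so leaving any positive fraction of the weights unrounded destroys optimality.

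## 6 Conclusions and future work

For lazy ReLU networks learning rough local targets, an oversized filter need not cost anything in the exponent. With a suitable i.i.d. initialisation, locality acts as weight sharing does in [1]: it rescales the number of examples, here by $(d/s)^{t-1}$.

Our results concern infinite width, and we report no experiments. The logarithmic powers are not optimised, and the constants deteriorate as $\ell_0$ grows. The gain at practical sample sizes and the exact exponent for $\alpha>t$ remain open.

# Supplementary Material

## A Fourier and concentration tools

For a filter $w$, define $S_w[\nu]=\mathbb E_b|\nu\{x:w\cdot x+b>0\}|^2$. Dropping positive semidefinite terms in Definition 3.1 gives $\Theta[\nu]\ge\mathbb E_wS_w[\nu]$.

**Lemma A.1.** *If $\nu$ is supported in the unit cube and $\|w\|_1\le B$, then*
$$S_w[\nu]\ge c_B\int_{\mathbb R}|\hat\nu(\omega w)|^2\frac{d\omega}{1+\omega^2}.$$

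*Proof.* Let $\nu_w$ be the image of $\nu$ under $x\mapsto w\cdot x$, and put $U(u)=\nu_w((u,\infty))$. Take a smooth $\chi$ equal to $1$ near $[-B,B]$ and supported in $I=[-B-1,B+1]$. Then $\nu_w=\chi'U-(\chi U)'$, so $\|\nu_w\|_{H^{-1}}\le C_B\|U\|_{L^2(I)}$. The Gaussian density is bounded below on $I$. ∎

**Lemma A.2.** *Let $W>0$ be integrable on $\mathbb R^j$, with $W(\xi)\le\langle\xi-\zeta\rangle^MW(\zeta)$ for all $\xi,\zeta$. There are $C$ and $\delta\in(0,1)$, depending only on $j$ and $M$, such that the following hold for every $\nu$ supported in $[0,1]^j$.*

*(i) $\sum_{n\in\mathbb Z^j}W(n)|\hat\nu(n)|^2\le C\int|\hat\nu|^2W$.*

*(ii) If a finite measure $\rho$ satisfies $\rho\{\zeta:|\zeta-\xi|\le\delta\}\ge W(\xi)$ for all $\xi$, then $\int|\hat\nu|^2W\le C\int|\hat\nu|^2d\rho$.*

*Proof.* Put $F=\hat\nu$ and $F^\sharp(\xi)=\sup_{|\zeta-\xi|\le1}(|F(\zeta)|+\|\nabla F(\zeta)\|_1)$. We have $F=F*\psi$, where $\psi$ is the Fourier transform of a fixed smooth cutoff equal to $1$ on the cube. Hence $F^\sharp\le|F|*\psi^\sharp$, with $\psi^\sharp$ rapidly decreasing. Cauchy–Schwarz and the assumption on $W$ give
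$$\int(F^\sharp)^2W\le C'\int|F|^2W<\infty.$$
Part (i) follows because $|F(n)|\le F^\sharp(\xi)$ and $W(n)\le 2^MW(\xi)$ when $|\xi-n|\le1/2$.

For (ii), if $|\zeta-\xi|\le\delta$ then $|F(\xi)|^2\le2|F(\zeta)|^2+2\delta^2F^\sharp(\xi)^2$. Average over these $\zeta$ with respect to $\rho$, multiply by $W(\xi)$, and integrate:
$$\int|F|^2W\le2(2\delta)^j\int|F|^2d\rho+2C'\delta^2\int|F|^2W.$$
Choose $\delta$ so that $2C'\delta^2\le1/2$. ∎

We use the matrix Chernoff inequalities [19]. Let $Y$ be a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $B$. If $\mu_-$ and $\mu_+$ are the extreme eigenvalues of $\mathbb EY$, then for $u\ge e$,
$$\Pr(\lambda_{\min}(Y)\le\mu_-/2)\le Ne^{-\mu_-/(8B)},\qquad\Pr(\|Y\|\ge u\mu_+)\le N(e/u)^{u\mu_+/B}. \tag{7}$$

**Lemma A.3.** *Let $\mathbb A$ be the Gram matrix of $\sum_n\theta_nE_n$ on $N$ random inputs, where $\theta_n\ge0$. Put $\vartheta=\max(N\sup_n\theta_n,\sum_n\theta_n)$. For $p\ge1$, we have $(\mathbb E\|\mathbb A\|^p)^{1/p}\le C(p+\log N)\vartheta$, with $C$ absolute.*

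*Proof.* By monotone convergence, assume that $\theta$ has finite support. Then $N\theta/\vartheta$ is a convex combination of indicators of sets $\Omega$ with $|\Omega|\le N$. The Gram matrix of $\sum_{n\in\Omega}E_n$ is $XX^*$, where $X_{\mu n}=e_n(x^\mu)$. The matrix $X^*X$ is a sum of $N$ independent terms of mean $I$ and norm at most $N$. By (7), $\Pr(\|XX^*\|\ge uN)\le N(e/u)^u$. Integrate this bound and use convexity. ∎

## B Proofs of the spectral estimates

### Proof of Lemma 3.1

Since $(1-s^{-2})^s\ge1/2$, the zero filter gives $\Theta\succeq E_0/4$. Thus $K\succeq E_0/(4m)$.

Fix a set $J$ of $j\le t$ coordinates in a patch. Keep only the filters in $[-1,1]^s$ with support exactly $J$. By Lemma A.1, their contribution to $\Theta[\nu]$ is at least $cs^{-2j}\int|\hat\nu|^2d\rho$. Here $\rho$ is the image on $\mathbb R^J$ of
$$(q^\star)^{\otimes j}(dw)\,\frac{d\omega}{1+\omega^2},\qquad w\in([-1,1]\setminus\{0\})^J,$$
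under $(w,\omega)\mapsto\omega w$.

Let $W(\xi)=\langle\xi\rangle^{-2j}(\log (e\langle\xi\rangle))^{-3j}$, and take $\delta$ from Lemma A.2 with $M=5j$. Given $\xi$, relabel so that $|\xi_1|=|\xi|$, and let $\ell$ be minimal with $2^\ell\ge2\langle\xi\rangle/\delta$. Choose $w_1=1$. For $a>1$, choose a nonzero $w_a\in2^{-\ell}\mathbb Z\cap[-1,1]$ within $2^{-\ell}$ of $\xi_a/\xi_1$, reading $0/0$ as $0$.

Then $|\omega w-\xi|\le\delta$ whenever $|\omega-\xi_1|\le\delta/2$. By (4),
$$\rho\{|\zeta-\xi|\le\delta\}\ge c\,\langle\xi\rangle^{-2}\big(4^{-\ell}(1+\ell)^{-3}\big)^{j-1}\ge c'W(\xi).$$
By both parts of Lemma A.2, the contribution of $J$ is at least $cs^{-2j}\sum_{n\in\mathbb Z^J}W(n)|\hat\nu(n)|^2$. Distinct sets $J$ use distinct filters. Sum over $J$ and over the patches, and multiply by $m^{-2}$. ∎

### Proof of Lemma 3.2

Fix a subset $I$ of $M$ points. The quantity $\operatorname{tr}\mathbb K_I^{1/2}$ is the nuclear norm $\|\cdot\|_*$ of the map $v\mapsto\sum_{\mu\in I}v_\mu\phi(x^\mu)$, where $\phi$ is any feature map of $K$. For one patch $z$ and one filter $w$, the features are the following Gaussian-square-integrable functions of $b$:
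$$\mathbf 1_{w\cdot z+b>0}\,\big(w\cdot z+b,\ 1,\ z_1/s,\dots,z_s/s\big).$$

Let $(Uv)(b)=\sum_\mu v_\mu\mathbf 1_{w\cdot z^\mu+b>0}$. After sorting the points, this is a sum over an initial segment. Such a segment is a disjoint union of at most one dyadic block of each length $2^l\le M$. Accordingly, write $U=\sum_lU_l$.

The operator $U_l$ has rank at most $M2^{-l}$ and squared Hilbert–Schmidt norm at most $2^l$. Hence $\|U_l\|_*\le\sqrt M$. The same holds after multiplication by $b$, since $\mathbb Eb^2=1$. Multiplying the coordinates $v_\mu$ by bounded scalars multiplies the nuclear norm by at most their bound. The features of $w$ therefore have nuclear norm at most
$$(3+\|w\|_1)\sqrt M\log_2(2M).$$

Now sum over filters with weights $\sqrt{q^{\otimes s}(w)}$. By (5),
$$\sum_w\sqrt{q^{\otimes s}(w)}\,(3+\|w\|_1)\le3(1+Z/s)^s\le3e^Z.$$
For both architectures, the $m$ patches enter the feature map with weight $1/m$. Thus $\operatorname{tr}\mathbb K_I^{1/2}\le C\sqrt M\log(2M)$.

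Removing points increases $V_\mu$. Together with Jensen's inequality, this gives
$$\sqrt{V_\mu}\le\big((\mathbb K_I^{-1})_{\mu\mu}\big)^{-1/2}\le(\mathbb K_I^{1/2})_{\mu\mu},\qquad\mu\in I.$$
Let $I$ index the $M$ largest variances. It follows that the $M$-th largest is at most $C\log^2(2M)/M$. Sum over $M\le N$. ∎

### Proof of Lemma 3.3

*Step 1: a bound polynomial in $d$.* For $L$ a power of two, consider the filters $w_j=(1,j/L,0,\dots,0)$, $1\le j\le L$, on the first patch. By (4), each has probability at least $cs^{-4}L^{-3}$.

Say that two points *collide* if their projections on some $w_j$ differ by less than $1/(3LN)$. Given one point, the others collide with it independently, each with probability at most $1/N$. So the probability that some point has at least $L$ collisions is at most $N/L!$. From now on, let $L$ be the least power of two for which every point has fewer than $L$ collisions. Then $\|L\|_{L^p}\le C_p\log N$.

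Let $r$ be the least distance between two points in their first two coordinates. A union bound gives $\Pr(Nr<u)\le2u^2$. Put $\delta=\min(r,1/N)/(3L)$.

A difference $z$ of two points satisfies $|w_j\cdot z|<\delta$ for at most one $j$. Indeed, two such indices would give $|z_2|<2\delta L$ and $|z_1|<3\delta L\le r$. Consequently, each point has a direction $w_j$ in which its projection is at distance at least $\delta$ from all others.

In such a direction, the function $b\mapsto\nu\{w_j\cdot x+b>0\}$ jumps by $v_\mu$ and is constant for a length $\delta/2$ on either side. This window contributes at least $c\delta|v_\mu|^2$ to $S_{w_j}[\nu]$. For fixed $j$, the windows are disjoint. Since $m^2s^4\le d^4$,
$$\lambda_{\min}(\mathbb K)\ge c\,d^{-4}L^{-4}\min(r,1/N).$$
The variable $1/(Nr)$ has bounded moments of every fixed order below $2$. Hölder's inequality yields
$$\|1/\lambda_{\min}\|_{L^{7/4}}\le Cd^4N\log^4N. \tag{8}$$
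This proves the lemma when $d\le C_0\log^2N$, for any fixed $C_0$.

*Step 2: $d>C_0\log^2N$.* Put $k=\lceil C_0N\log^2N/d\rceil\le N$. For $1\le a\le d$, let $\mathbb A_a$ be the Gram matrix of $k^{-1}\sum_{l=1}^ke^{2\pi il(x_a-y_a)}$. These matrices are independent, with mean $I$ and norm at most $N$.

Lemma A.3 with $p=2\log N$ and Markov's inequality give
$$\Pr(\|\mathbb A_a\|>B)\le N^{-2},\qquad B=C_1(N/k)\log N,$$
with $C_1$ absolute. Hence $\mathbb E[\mathbb A_a\mathbf 1_{\|\mathbb A_a\|\le B}]\succeq I/2$. By (7), $\sum_a\mathbb A_a\succeq(d/4)I$ except with probability $Ne^{-d/(16B)}$. This is at most $N^{-42}$ if $C_0$ is large.

The frequencies involved have $R(n)\le2dk\le CN\log^2N$. On the good event, Lemma 3.1 gives
$$\lambda_{\min}(\mathbb K)\ge c\,(dk)^{-2}(\log N)^{-3t}\,kd\ge c'N^{-1}(\log N)^{-3t-2}.$$
By Hölder's inequality, the bad event contributes at most the right side of (8) times $(N^{-42})^{2/3-4/7}=N^{-4}$. Since $d\le N$, the lemma follows. ∎

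## C Proof of Theorem 4.1

**Part (a).** It suffices to treat the local teacher. The error is linear in $K_T$. The student and the input law are invariant under permutations within patches. We may therefore replace $K_T$ by its average $\bar K_T$ over these permutations without changing the error.

In this average, the teacher set is a uniformly random ordered $t$-tuple of distinct coordinates in a random patch. It contains a given support of size $j$ with probability $\binom tj/(m\binom sj)$. Hence
$$\bar K_T=\tau_0E_0+\sum_{n\in\mathcal F}\bar\tau_nE_n,\qquad\bar\tau_n\asymp\frac{\langle n\rangle^{-t-\alpha}}{m\,s^{j(n)}}. \tag{9}$$
Since $j(n)(1+\beta)\le t+\alpha$ and $ms^{j(n)}\le G$,
$$\bar\tau_n\le CG^\beta R(n)^{-1-\beta}.$$

Let $N=P+1$. Write $\bar K_T=K_\le+K_>$, where $K_>$ contains the modes with $R(n)>N$. Using Lemma 3.1, $\beta\le1$ and $m\le G\le N$, we get
$$K_\le\preceq CG^\beta N^{1-\beta}(\log N)^{3t}K.$$
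By (6), Lemma A.3 applies to $K_>$ with $\vartheta\le CG^\beta N^{-\beta}$. Moreover,
$$\mathbb K_>\preceq\frac{\|\mathbb K_>\|}{\lambda_{\min}(\mathbb K)}\,\mathbb K.$$
Hölder's inequality with exponents $3$ and $3/2$, together with Lemma 3.3, gives
$$\mathbb E\,\Gamma\le CG^\beta N^{1-\beta}(\log N)^{3t+10} \tag{10}$$
for the teacher $\bar K_T$. Insert (10) and Lemma 3.2 into (3).

**Part (b).** Since $q^\star(0)>0$, the rounded and diluted laws dominate each other up to factors depending on $s$. So do their kernels. Both $\Gamma$ and $V_\mu$ therefore change by bounded factors, which settles the local student.

For the convolutional student, associate with $\nu$ the measure
$$\nu'=m^{-1}\sum_{\mu,i}v_\mu\delta_{x^\mu_{(i)}}$$
on the $mN$ independent uniform patches. Then $K^{CN}[\nu]=\Theta[\nu']$. Likewise, $K_T^{CN}[\nu]$ is the one-patch convolutional teacher evaluated at $\nu'$. This is at most $s!$ times the one-patch kernel (9) evaluated at $\nu'$.

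Applying (10) in dimension $s$ to these $mN$ points gives $\mathbb E\Gamma\le C_dN^{1-\beta}(\log N)^{3t+10}$. Their Gram matrix is almost surely invertible by Lemma 3.3, hence so is $\mathbb K^{CN}$. Conclude with Lemma 3.2 and (3). ∎

## D Proof of Theorem 4.2

Given the inputs, an estimator that is linear in the labels lies in a fixed space of dimension at most $P$. Suppose that the covariance operator dominates $\lambda$ times a projector of rank $M\ge2P$. Taking the trace on the orthogonal complement of that space gives
$$\epsilon(P)\ge\lambda(M-P)\ge\lambda M/2.$$

**Part (a).** The optimal estimator is the posterior mean, which is linear. For $n\in\Omega_k=\{k+1,\dots,2k\}^t$, the functions
$$\Phi_n(x)=|\mathcal T|^{-1/2}\sum_Te_n(x_T)$$
are orthonormal. Both teachers satisfy
$$K_T\succeq c_d\,k^{-t-\alpha}\sum_{n\in\Omega_k}\Phi_n\otimes\overline{\Phi_n}. \tag{11}$$
Take $k=\lceil(2P)^{1/t}\rceil$.

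**Part (b).** As in Appendix C, replace the teacher by (9). Use the modes of $\mathcal F$ with exactly $t$ nonzero entries, all in $\{k+1,\dots,2k\}$. There are $M=m\binom stk^t\asymp Gk^t$ of them, each with eigenvalue at least $ck^{-\alpha}/M$. Take $k=\lceil C(P/G)^{1/t}\rceil$. ∎

## E Proof of Theorem 5.1

In this appendix, constants may depend on everything except $P$.

**Lemma E.1.** *Under the assumptions of (a), the variances of $P$ random points satisfy $\mathbb E[V_\mu^{-2}\mid x^\mu]\le C(P\Lambda)^{-2}$.*

*Proof.* The law $q$ dominates a multiple of Lebesgue measure on a compact set $A\not\ni0$ of positive measure. Lemma A.1 and a change of variables give
$$\Theta[\nu]\ge c\int|\hat\nu(\xi)|^2g(\xi)\,d\xi,\qquad g(\xi)=\int\mathbf 1_{\xi/\omega\in A^s}\frac{d\omega}{|\omega|^s(1+\omega^2)}. \tag{12}$$
Dilations are continuous in $L^1$. So there is $\kappa\in(0,1/2)$ such that $\{u:u\theta\in A^s\}$ has at least half the measure of $A$ whenever $|\theta-(1,\dots,1)|\le\kappa$. Substituting $\xi=\omega_1\theta$ and $\omega=\omega_1/u$ shows that
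$$g\ge c\,\omega_1^{-s-1}\quad\text{on }\omega_1[1-\kappa,1+\kappa]^s,\qquad\omega_1\ge1. \tag{13}$$

Let $z^1,\dots,z^P$ be the first patches of the inputs. Divide $[0,1]^s$ into cells of side $h=1/\lceil P^{1/s}\rceil$. Let $M$ be $2^s$ times the maximal occupancy of a cell, not counting $z^\mu$. Colouring cells by parity splits the points other than $z^\mu$ into $M$ classes, each $h$-separated. Let $\Delta$ be the minimum of $h$ and the distance from $z^\mu$ to its nearest neighbour.

Fix a Schwartz function $\psi$ with $\psi(0)=\|\psi\|_\infty=1$ and spectrum in $[-1,1]^s$. Put $\omega_0=CM/\Delta$ with $C$ large. On any class together with $z^\mu$, the matrix $\psi(\omega_0(z-z'))$ differs from the identity by at most $1/(2M)$ in $\ell^1$ operator norm. Hence some combination of the translates $\psi(\omega_0(\cdot-z'))$, with coefficients of $\ell^1$ norm at most $1+1/M$, equals $1$ at $z^\mu$ and vanishes on the class.

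The product $H$ of these $M$ functions equals $1$ at $z^\mu$ and vanishes at all other points. It satisfies $\|H\|_{L^2}^2\le C\omega_0^{-s}$, and its spectrum lies in $[-M\omega_0,M\omega_0]^s$. Multiplication by a plane wave moves this spectrum into the cube (13), with $\omega_1=M\omega_0/\kappa$. For any $\nu$ on the points $z^{\mu'}$ with $v_\mu=1$, Cauchy–Schwarz now gives
$$1=\Big|\int H\,d\nu\Big|^2\le C\omega_0^{-s}\omega_1^{s+1}\,\Theta[\nu].$$
Thus $V_\mu^{-1}\le CM^{s+2}/\Delta$.

Condition on $x^\mu$. The maximal occupancy is at least $l$ with probability at most $h^{-s}/l!$, so $\|M\|_{L^p}\le C_p\log P$. Also $\Pr(\Delta<u)\le P(2u)^s$ for $u\le h$. Since $s\ge3$, this gives $\|1/\Delta\|_{L^{5/2}}\le CP^{1/s}$. Hölder's inequality completes the proof. ∎

**A spectral lower bound.** Let $T_K$ be the integral operator of the student, and let $\Pi$ be its spectral projector onto $[0,\Lambda]$. Put $u=\Pi f^*$ and $\mathcal B=\mathbb E\|u\|^2$. By (2),
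$$\mathcal B=\mathbb E\langle f^*-f,u\rangle+\sum_{\mu=1}^P\mathbb E\big[D_\mu V_\mu^{-1}(T_Ku)(x^\mu)\big].$$
We have $\mathbb ED_\mu^2=\epsilon(P-1)$ and $\|T_Ku\|\le\Lambda\|u\|$, and $u$ is independent of the inputs. Cauchy–Schwarz and Lemma E.1 give
$$\mathcal B\le\sqrt{\epsilon(P)\mathcal B}+C\sqrt{\epsilon(P-1)\mathcal B}.$$
Together with (11), this shows that for every $k$,
$$\epsilon(P-1)+\epsilon(P)\ge c\,k^{-t-\alpha}\sum_{n\in\Omega_k}\|\Pi\Phi_n\|^2. \tag{14}$$
We will combine this with $\|(1-\Pi)\varphi\|^2\le\langle\varphi,T_K\varphi\rangle/\Lambda$.

**Part (a).** The kernel is the expectation of a finite sum of terms $\phi\otimes\phi$. Each $\phi$ is a half-space indicator times an affine function with coefficients $O(1+|w|+|b|)$. On every axis-parallel line, the periodic extension of $\phi$ has variation of the same order per period. Its $l$-th Fourier coefficient there is thus $O((1+|w|+|b|)/|l|)$. By Parseval,
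$$\sum_{n\in\Omega_k}\langle\Phi_n,T_K\Phi_n\rangle\le\sum_{n\in\mathbb Z^d,\ |n|>k}\langle e_n,T_Ke_n\rangle\le C/k.$$
The sum in (14) is therefore at least $k^t-C/(k\Lambda)$. Take $k=\lceil(2C/\Lambda)^{1/(t+1)}\rceil$.

**Part (b).** Fix a nonnegative $\chi\in C_c^\infty((0,1)^d)$ with integral $1$. Let $n\neq0$ be supported in one patch. For a feature $\phi$, decompose $n=n_\parallel+n_\perp$ along and orthogonally to its filter, viewed in $\mathbb R^d$. Integrate by parts once across the boundary of the half-space and $s+1$ times along it:
$$\Big|\int\chi\phi\,e_n\Big|\le\frac{C(1+|w|+|b|)}{\langle n_\parallel\rangle\langle n_\perp\rangle^{s+1}}\le\frac{C(1+|w|+|b|)}{\langle n\rangle\langle n_\perp\rangle^{s}}.$$
The direction of a Gaussian filter is uniform and independent of its Euclidean length, and $\Pr(|n_\perp|\le r)\le C(r/|n|)^{s-1}$. Squaring and averaging therefore gives $\langle\chi\Phi_n,T_K\chi\Phi_n\rangle\le Ck^{-s-1}$ for $n\in\Omega_k$.

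The cross terms of $|\Phi_n|^2$ have frequency larger than $k$. So, for large $k$,
$$\tfrac12\le\langle\Phi_n,\chi\Phi_n\rangle\le\|\chi\|_\infty\|\Pi\Phi_n\|+(Ck^{-s-1}/\Lambda)^{1/2}.$$
Take $k=\lceil C'\Lambda^{-1/(s+1)}\rceil$ with $C'$ large. Then $\|\Pi\Phi_n\|\ge c$, and (14) gives the claim.

**Part (c).** It suffices to treat the local teacher. The computation (12), applied to filters in $[-1,1]^J$ with zeros elsewhere, gives
$$K[\nu]\ge c\int_{\mathbb R^J}|\hat\nu(\xi)|^2\langle\xi\rangle^{-|J|-1}d\xi \tag{15}$$
for every nonempty coordinate set $J$. Taking $J=T$ and using Lemma A.2(i),
$$E_n(x_T,y_T)\preceq C\langle n\rangle^{t+1}K. \tag{16}$$

Take $N=P+1$ points, with nearest-neighbour distances $r_\mu$. Let $\chi$ now be a smooth bump supported in $(-1/2,1/2)^d$ with $\chi(0)=1$, and put
$$H(x)=\sum_\mu\bar v_\mu r_\mu\,\chi\big((x-x^\mu)/r_\mu\big).$$
The supports are disjoint. Hence the squared Sobolev norm of $H$ of order $u$ is at most $C\sum_\mu|v_\mu|^2r_\mu^{2+d-2u}$. This holds for integer $u\geq0$ by scaling, and for other $u\geq0$ by interpolation. Take $u=(d+1)/2$ and $J=\{1,\dots,d\}$ in (15). Since $\int Hd\nu=\sum_\mu r_\mu|v_\mu|^2$, duality gives
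$$\mathbb K\succeq c\operatorname{diag}(r_\mu). \tag{17}$$

Conversely, the bias has a bounded density, so $K[\delta_x-\delta_y]\le C|x-y|$ and $V_\mu\le Cr_\mu$. By (2) and (17),
$$N\epsilon(P)=\mathbb E\sum_\mu V_\mu^2a_\mu^2\le C\,\mathbb E[r_{\max}\,a^\top\mathbb Ka]=C\,\mathbb E[r_{\max}\operatorname{tr}(\mathbb K^{-1}\mathbb K_T)].$$
Put $Q=\sum_\mu r_\mu^{-1}$. Each teacher mode has a rank-one Gram matrix with unit diagonal. Thus (16), (17) and $\alpha<t+1$ give
$$\operatorname{tr}(\mathbb K^{-1}\mathbb K_T)\le C\sum_{n\in\mathbb Z^t}\langle n\rangle^{-t-\alpha}\min(\langle n\rangle^{t+1},Q)\le CQ^{1-\alpha/(t+1)}.$$

Finally, $\Pr(r_\mu<u)\le P(2u)^d$ and $\Pr(r_\mu>u)\le(1-u^d)^P$ for $0<u\le1$. Since $d\ge3$, these give $\|Q\|_{L^2}\le CN^{1+1/d}$ and $\|r_{\max}\|_{L^2}\le C(\log N/N)^{1/d}$. By Cauchy–Schwarz,
$$\epsilon(P)\le C\,N^{-\frac{\alpha(d+1)}{d(t+1)}}(\log N)^{1/d}.\qquad∎$$
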